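# The Price of Dependence in Multi-Level Feedback Bandits for Panoramic Scene Delivery

Claude

*Autonomous unpublished manuscript*

***Abstract*—A panoramic frame is useful only if the delivered portion covers the viewport and its transmission succeeds. Bandit algorithms that observe both outcomes have been analyzed as if the outcomes were independent and the $K$ portions unrelated. We drop both assumptions. Each of $d$ feedback levels is a threshold test on a hidden random vector with arbitrary marginals, and a parameter $\kappa\in[1,\infty]$ limits the dependence between levels. For two levels, we show that the minimax regret over $n$ slots is $\min\{\sqrt{Kn},\,\kappa^{1/3}n^{2/3},\,n^{5/7}\}$, up to a factor $n^{o(1)}\log K$. With single-level feedback it is linear once $K\ge n$. The bound $\kappa^{1/3}n^{2/3}$ is achievable for every fixed $d$, and it is tight on a range of $\kappa$ that approaches $[1,n]$ as $d$ grows. Hence bounded dependence leaves the regret exponent at $2/3$ for any number of levels, whereas unrestricted dependence drives it to $1$, even though every level is observed.**

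## I. Introduction

An access point that serves an interactive panoramic scene chooses, for each frame, how much to send around the predicted viewport and at what quality. It then learns whether the viewport was covered and whether the transmission succeeded. Chen, Li and Srikant [2] applied Thompson sampling to this two-level feedback. Gupta, Chen, Li and Srikant [1] studied its optimal logarithmic regret, which improves the constant obtained from the product of the two outcomes. Wu, Steiger, Li and Srikant [3] treated the case where the prediction outcome is seen for every portion.

These analyses take the two outcomes to be independent, although head motion affects both. They also ignore that a channel which carries a frame would have carried any smaller one. Both points are listed as limitations in [3]. The second matters because the number of combinations of tiles and qualities can far exceed the horizon. Frames may also face further tests, such as rendering and decoding deadlines. We ask how much level-by-level feedback is worth on such a large menu, and how much of that value rests on independence.

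The closest results concern pricing. A single threshold test is the posted-price problem of Kleinberg and Leighton [4], with regret exponent $2/3$. For $d$ dependent thresholds, Castiglioni, Lunghi and Marchesi [5] obtained exponent $3/4$ for every fixed $d$, and they improved this for $d=2$ in [6]. Their learner sees only the product of the outcomes. However, it may play any threshold vector, and its payoff is Lipschitz. An access point has only the threshold vectors on its menu. We show that this restriction changes the answer qualitatively.

Our main contributions are the following:

1) We determine the minimax regret of two-level feedback for all $K$ and all degrees of dependence, up to a factor $n^{o(1)}\log K$ (see Section III).
2) We construct menus on which dependence conceals the best arm from every level at once. The resulting regret exponent is $1-O(\log\log d/\log d)$, and it already exceeds $3/4$ for $d=7$ (see Section IV).
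3) We give one algorithm that attains $\kappa^{1/3}n^{2/3+o(1)}\log K$ for every fixed $d$, and $n^{5/7+o(1)}\log K$ for two arbitrarily dependent levels, without leaving the menu (see Section V).

## II. Problem Formulation

There are $K\ge2$ arms and $d$ levels. Arm $a$ has a known quality $w_a\in[0,1]$ and a known threshold vector $x_a\in\mathbb R^d$. Hidden vectors $V(1),\dots,V(n)\in\mathbb R^d$ are i.i.d. with unknown law $P$. Playing $a$ in slot $t$ reveals
$$X_{a,l}(t)=\mathbb 1\{V_l(t)\le x_{a,l}\},\qquad l=1,\dots,d,$$
and earns $w_aZ_a(t)$, where $Z_a(t)=\prod_lX_{a,l}(t)$.

For panoramic delivery, $d=2$, $V=(\text{prediction error},-\text{channel rate})$ and $x_a=(\text{margin},-\text{size})$. The reward is the quality-weighted throughput of [1, footnote 2].

Let $z_a(P)=P(V\le x_a)$. If arm $a(t)$ is played in slot $t$, the regret is
$$R(n)=n\max_aw_az_a(P)-\mathbb E\sum_{t=1}^nw_{a(t)}Z_{a(t)}(t).$$

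By Sklar's theorem [7], $P$ has a *copula*. This is a probability measure $\nu$ on $[0,1]^d$ with uniform marginals such that
$$P(V\le x)=\nu\Big(\prod_l[0,P(V_l\le x_l)]\Big).$$
The learner is given $\kappa\ge1$ and a probability measure $\pi$ on $[0,1]^d$. A law is *admissible* if it has a copula $\nu\le\kappa\pi$. The marginals are never restricted. When $\pi$ is Lebesgue measure, $\kappa=1$ means independence and finite $\kappa$ means a bounded copula density. When $\kappa=\infty$, every law is admissible.

Let $\mathcal R_d(n,K,\kappa)$ be the minimax regret over admissible laws, maximized over $\pi$ and over menus with at most $K$ arms. Constants may depend on $d$ and on fixed exponents. Auxiliary notation is local to each proof.

## III. Algorithm Design

Let $o_a(P)$ be the vector of means of $X_{a,1},\dots,X_{a,d},Z_a$. A set $S$ of arms is an *$(\epsilon,\rho)$-star* if there are admissible laws $P$ and $(P_a)_{a\in S}$ with
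$$|z_a(P_a)-z_a(P)|>\epsilon,\qquad \|o_b(P_a)-o_b(P)\|_\infty\le\rho\quad\text{for all }b\in S\setminus\{a\}.$$
This is a two-scale version of the star number [8], [9]. When all stars are small, a random sample of arms determines the values of most other arms. This sampling principle is borrowed from [10].

**Algorithm 1: Elimination by sampling open arms.** The inputs are $\gamma$, $\epsilon_0$, and a bound $s(\epsilon)$ on the size of $(\epsilon,\epsilon n^{-\gamma})$-stars. All arms start active. For $\epsilon=\frac12,\frac14,\dots$ with $\epsilon\ge\epsilon_0$, put $\rho=\epsilon n^{-\gamma}$ and run the following phase.

- To *measure* arm $a$, play it $\lceil8\rho^{-2}\log(nK)\rceil$ times and estimate $o_a$ by sample means.
- An admissible law is *plausible* if it is within $\rho/2$ of every measurement in this phase. An active arm $a$ is *open* if $z_a$ differs by more than $2\epsilon$ between two plausible laws.
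- While there are open arms, draw $2s(\epsilon)$ of them uniformly with replacement and measure them.
- Choose a plausible law $\hat P$, or any law if there is none. Deactivate each arm whose value $w_az_a(\hat P)$ is more than $4\epsilon$ below the best active value.

After the last phase, play any active arm.

**Theorem 1.** *Fix $d$ and $\eta>0$. Let $u_2=5/7$, and $u_d=(d+1)/(d+2)$ for $d\ne2$. There is a constant $C$ such that, for all $n$, $K$ and $\kappa$,*
$$\mathcal R_d(n,K,\kappa)\le Cn^\eta\log K\cdot\min\{\sqrt{Kn},\ \kappa^{1/3}n^{2/3},\ n^{u_d}\}.$$

The proof is in Section V. It bounds the size of stars and converts these bounds into regret.

**Theorem 2.** *There are exponents $e_1=2/3$, $e_2=5/7$, $e_3=11/15,\dots$, with $e_d=1-O(\log\log d/\log d)$, and constants $c_d>0$ such that, for all large $n$ and all $K$ and $\kappa$,*
$$\mathcal R_d(n,K,\kappa)\ge c_d\min\{\sqrt{Kn},\ \kappa^{1/3}n^{2/3},\ n^{e_d}\}.$$

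The proof is in Section IV. For $d=2$ the theorems match for every $\kappa$. For general $d$ they match whenever $\kappa\le n^{3e_d-2}$, and $3e_d-2\to1$.

**Remark 1.** *The separate outcomes are essential.* Take two independent levels, $w_a=1$ and $x_a=(a,-a)$. For a hidden index $j$, let the two success probabilities be $(1+\epsilon\mathbb 1\{a\ge j\})/2$ and $(1+\epsilon\mathbb 1\{a\le j\})/2$. Then $z_j=(1+\epsilon)^2/4$, and $z_a=(1+\epsilon)/4$ for all other $a$. A learner that sees only $Z$ faces the standard hard $K$-armed instance [11]. Its regret is $\Omega(\min\{n,\sqrt{Kn}\})$.

## IV. Performance Limits

The *pattern* of $v\in\mathbb Z^d$ at $x\in\mathbb Z^d$ is $(\mathbb 1\{v_l\le x_l\})_l$. The *histogram* of a finite multiset at $x$ counts the patterns of its points. The *corners* of $x$ are the points $x+\mathbf 1_J$ for $J\subseteq[d]$, where $\mathbf 1_J$ is the indicator vector of $J$. We write $\mathbf 1$ for the all-ones vector.

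A *hiding scheme* for a finite set $S\subset\mathbb Z^d$ consists of multisets $\mu$ and $(\mu_x)_{x\in S}$ such that:

- each $\mu_x$ has the same histogram as $\mu$ at every point of $S$;
- each $\mu_x$ contains all corners of $x$.

Its *cost* is $|\mu|$. Its *envelope* is the smallest multiset containing $\mu$ and every $\mu_x$.

Call $(d,b)$ *attainable* if there is an integer $e\ge1$ with the following property. For each $k\in\{2^e,3^e,\dots\}$ there is a set $\Lambda=\Lambda+\mathbf 1\subseteq\mathbb Z^d$ such that, for every fixed integer $\omega\ge1$, the set $\Lambda\cap[-\omega k,\omega k)^d$ has $\Theta(k^b)$ points and a hiding scheme of cost $O(k)$ with envelope size $O(k^b)$.

The pair $(1,1)$ is attainable: take $\Lambda=\mathbb Z$ and $\mu_x=\mu=\mathbb Z\cap[-\omega k,\omega k]$.

**Lemma 1.** *(Lifting a scheme) If $(d,b)$ is attainable and $t\ge1$ is an integer, then $\big(td+1,\ 1+\frac{tb}{t+1}\big)$ is attainable.*

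*Proof.* Put $d'=td+1$, $\Gamma=\Lambda^t\times\mathbb Z$, $H=k^t$, $k'=Hk$, and
$$\Lambda'=\{Hu+h\mathbf 1:\ u\in\Gamma,\ 0\le h<H\}.$$
Then $\Lambda'+\mathbf 1=\Lambda'$. Fix $\omega$. The points of $S'=\Lambda'\cap[-\omega k',\omega k')^{d'}$ are those with $u\in\Gamma_0:=\Gamma\cap[-\omega k,\omega k)^{d'}$. Hence $|S'|=\Theta(k^{tb+1}H)$, which is the required power of $k'$.

*Supplying chains.* Define $C(u)=\{u+\tau\mathbf 1:\tau\in\mathbb Z,\ |\tau|\le3\omega k\}$. Take the scheme for $\Lambda$ with $5\omega$ in place of $\omega$. Cartesian products of its multisets form a scheme in dimension $td$, with base multiset $\mu^t$. Let $M$ consist of two copies of each slice $\mu^t\times\{p\}$ with $|p|\le5\omega k$.

Let $u=(u^\circ,p)\in\Gamma_0$. For each $|\tau|\le3\omega k$, replace $\mu^t$ by the product multiset for $u^\circ+\tau\mathbf 1$. Do this in the first copy of slice $p+\tau$ and in the second copy of slice $p+\tau+1$. The result $M_u$ has the same histograms as $M$ on $\Gamma_0$, and it contains $C(u+\mathbf 1_J)$ for every $J$. These multisets have size $O(k')$, and their envelope has size $O(k^{tb+1})$.

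The pattern of $Hv$ at $Hy+h'\mathbf 1$ is the pattern of $v$ at $y$. Thus the dilations $HM$ and $HM_u$ have equal histograms on $S'$.

*Sliding chains.* Define $A(z)=\{z+H\tau\mathbf 1:|\tau|\le3\omega k\}$, so that $A(Hu)=HC(u)$. Fix a point $Hy+h'\mathbf 1\in S'$, and let $g_v$ be the histogram of $C(v)$ at $y$. For $v\in[-\omega k,\omega k]^{d'}$, shifting the chain removes a point that passes every test and adds one that fails every test. So $g_{v+\mathbf 1}=g_v+\partial$ for a fixed vector $\partial$.

For $0\le h<H$, the histogram of $A(Hv+h\mathbf 1+\mathbf 1_J)$ at $Hy+h'\mathbf 1$ is
$$g_v+\partial\ \text{ if }h'<h,\qquad g_{v+\mathbf 1_J}\ \text{ if }h'=h,\qquad g_v\ \text{ if }h'>h.$$
Consequently, the two multisets
$$A(Hu)+A(Hu+H\mathbf 1_J)+A(h\mathbf 1)+A((h+1)\mathbf 1),\tag{1}$$
$$A(Hu+h\mathbf 1+\mathbf 1_J)+A(Hu+H\mathbf 1_J+h\mathbf 1+\mathbf 1_{J^c})+A(0)+A(0)\tag{2}$$
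have the same histogram, namely
$$g_u+g_{u+\mathbf 1_J}+2g_0+(\mathbb 1\{h'<h\}+\mathbb 1\{h'\le h\})\,\partial.$$

*The new scheme.* Let $\mu'$ consist of $2^{d'+1}$ copies of $HM$ and $2^{d'}$ copies of each $A(h\mathbf 1)$, $0\le h\le H$. Its size is $O(k')$. For $x=Hu+h\mathbf 1\in S'$, first replace every copy of $HM$ by $HM_u$. Then exchange (1) for (2), once for each $J$. This preserves all histograms on $S'$ and introduces every corner of $x$.

Only boundedly many chains are introduced for each $x$. Apart from $A(0)$, their points lie in boundedly many translates of $\Lambda'\cap[-5\omega k',5\omega k')^{d'}$. So the envelope has size $O(k^{tb+1}H)$. □

Let $b_d$ be the largest $b$ obtained from $(1,1)$ by Lemma 1 in dimension at most $d$, and set $e_d=(b_d+1)/(b_d+2)$. Then $b_2=3/2$, $b_3=7/4$ and $b_7\ge13/6$. Applying the lemma $t$ times with the same $t$ gives dimension at most $(t+1)^t$ and
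$$b=t+1-t\Big(\frac t{t+1}\Big)^t\ge1+\frac t2.$$
Therefore $b_d=\Omega(\log d/\log\log d)$.

*Proof of Theorem 2.* Unused levels can be made independent and always successful. So we may assume that $(d,b)$ is attainable, with $b=b_d$. By monotonicity in $\kappa$, we may also assume $\kappa\le n^{(b-1)/(b+2)}$. Put $\epsilon_0=(\kappa/n)^{1/3}$.

Choose the largest allowed $k$ with $C_1k^{b-1}\le\kappa$, where $C_1$ is a large constant. Then $k^{b-1}=\Theta(\kappa)$ and $k\le1/\epsilon_0$. If $b=1$ or no such $k$ exists, then $\kappa$ is bounded. In that case use the pair $(1,1)$ with $k=2$, for which the copula is automatically Lebesgue measure.

*The menu.* Take $\omega=1$. Place $\lceil1/(k\epsilon_0)\rceil$ copies of the scheme along the diagonal, each entirely below the next in every coordinate. Their union is a hiding scheme of cost $O(1/\epsilon_0)$. It has $\Theta(k^{b-1}/\epsilon_0)=\Theta(n\epsilon_0^2)$ points and envelope size $O(k^{b-1}/\epsilon_0)$. Keep $K$ of the points as arms, or all of them if there are fewer. Let $N$ be the number kept.

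For each of the $2^d$ patterns, add to every multiset $p$ copies of a distant point that has this pattern at all arms. Here $p=\lceil C_2\max\{1/\epsilon_0,\sqrt{n/N}\}\rceil$, with $C_2$ large. Let $1/\epsilon$ be the resulting common size.

*The laws.* Let $P_0$ be uniform on the padded $\mu$. To form $P_x$, start from the padded $\mu_x$. Remove one copy of each corner $x+\mathbf 1_J$ with $|J|$ odd, and add one copy of each corner with $|J|$ even.

At an arm $y\ne x$, choose $l$ with $y_l\ne x_l$. Corners that differ only in coordinate $l$ have the same pattern at $y$, so the change cancels. At $x$, each pattern probability changes by $\pm\epsilon$, and $z_x$ increases by $\epsilon$. Under every law, all pattern probabilities are at least $c_0=1/(2^d+1)$.

*Admissibility for $d\ge2$.* Round each $V_l$ up to the next menu value, or to a common larger value if there is none. This changes no outcome, and it makes the marginals of all the laws identical. Spreading each atom uniformly over its quantile box is therefore a single Markov kernel, and it maps each law to a copula of that law.

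Before rounding, each law is at most $\epsilon$ times the sum of the padding and twice the envelope. This measure has mass $O(k^{b-1})$, which is at most $\kappa$ by the choice of $C_1$. Take $\pi$ to be its normalized image.

*The regret.* Set $w_y=c_0/z_y(P_0)$. Under $P_x$, arm $x$ beats every other arm by at least $c_0\epsilon$. Only plays of $x$ distinguish $P_x$ from $P_0$, and each contributes divergence at most $2^d\epsilon^2/c_0$. Let $T_x$ count these plays. The divergence decomposition and Pinsker's inequality [11] give
$$\frac1N\sum_x\mathbb E_xT_x\le\frac nN+n\sqrt{\frac{2^{d-1}\epsilon^2n}{c_0N}}\le\frac{3n}4.$$
Hence some $P_x$ forces regret at least $c_0\epsilon n/4=\Omega(\min\{\epsilon_0n,\sqrt{Kn}\})$. ■

## V. Performance Analysis of Algorithm 1

We first prove an auxiliary lemma from linear algebra. We then use it to bound stars, and finally prove Theorem 1.

### A. A reconstruction lemma

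General linear extrapolation amplifies errors by the square root of the dimension [12]. We need a smaller loss for sums of a few label-dependent functions. The proof below adapts the link between small-set expansion and large eigenvalues from [13], and it uses barycentric spanners [14].

**Lemma 2.** *(Reconstruction) Fix $k$ and $\gamma>0$, and let $N$ be large. Suppose at most $N$ items are divided into batches, and each item carries $k$ labels. Call an item spread if, for each of its labels, at most a fraction $\alpha$ of the items sharing that label lie in its own batch. If at least half of the items are spread, there are an item $a$ and real weights $\lambda_b$ such that:*

1) *$\sum_b|\lambda_b|\le N^\gamma$, and the same sum over any one batch is at most $N^\gamma\alpha$;*
2) *$|f(a)-\sum_b\lambda_bf(b)|\le1/N$ for every $[-1,1]$-valued function $f$ of a single label.*

*Proof.* If $\alpha\ge N^{-\gamma}$, put unit weight on $a$ itself. Otherwise, suppose there are counterexamples with item sets $\Omega$ and $N\to\infty$.

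**Step 1: A regular subset.** For nonempty $J\subseteq[k]$ and $S'\subseteq\Omega$, join two items of $S'$ if they agree in some label from $J$. Let $D_J(S')$ be the size of the largest component.

Among all subsequences and all sets of spread items of size $N^{-o(1)}|\Omega|$, minimize the limit of $\sum_J\log_ND_J$. A diagonal argument gives a minimizer $S_0$. Write $D_J=D_J(S_0)$, and call the corresponding components *$J$-cells*. Passing to a subset only shrinks components, so minimality gives the following property.

> **(R)** For each $\theta>0$ there is $\eta\in(0,\theta]$ such that, for large $N$, any $S'\subseteq S_0$ with $D_J(S')\le N^{-\theta}D_J$ for some $J$ has $|S'|\le N^{-2\eta}|\Omega|$.

We next find $S\subseteq S_0$, with $|S|\ge|S_0|/2$, that has two further properties.

> **(E)** For each $\theta>0$ there is $\eta\in(0,\theta]$ such that the following holds for large $N$. If families $\mathcal U$ of $I$-cells and $\mathcal V$ of $J$-cells have volume $v=|\mathcal U|D_I+|\mathcal V|D_J\le N^{-\theta}D_{I\cup J}$, then at most $N^{-\eta}v$ items of $S$ are covered by both families.
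>
> **(B)** Each batch has at most $\alpha N^{\gamma/4}D_J$ items of $S$ in each $J$-cell.

For (E), fix $I,J,\theta$ and take $\eta$ from (R). While some pair of families violates (E), record its common surviving items and delete all items covered by either family. Items recorded in different rounds share no $I$-cell or $J$-cell. So the recorded set has $(I\cup J)$-components of size at most $N^{-\theta}D_{I\cup J}$. By (R) it has at most $N^{-2\eta}|\Omega|$ items, and hence at most $N^{-\eta}|\Omega|$ items are deleted. Do this for all $I,J$ and for $\theta=1,\frac12,\dots,\frac1{i(N)}$, where $i(N)\to\infty$ slowly.

For (B), delete every label class of which $S_0$ contains less than a fraction $N^{-\gamma/4}$. This removes at most $kN^{-\gamma/4}|\Omega|$ items. For $j\in J$, a $J$-cell is a disjoint union of traces of $j$-classes on $S_0$. A batch occupies at most a fraction $\alpha N^{\gamma/4}$ of each surviving trace, which gives (B). In particular, $D_J\ge N^{3\gamma/4}$.

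**Step 2: Three matrix rules.** Restrict all cells to $S$. Let $E_J$ have one column $\mathbf 1_{\text{cell}}/\sqrt{D_J}$ for each $J$-cell, and put $P_J=E_JE_J^\top$. We use the following terms.

- A *mask*, written $M$, is a diagonal matrix with entries in $[-1,1]$.
- A *contraction*, written $C$, is a matrix of spectral norm at most $1$.
- A *word* is a product of masks and matrices $P_J$. Its spectral norm and its absolute row sums are at most $1$.
- A *filter* is a matrix $R+F$. Here $R$ is a $0/1$ mask with $o(|S|)$ zeros on its diagonal, and $F$ is a sum of words that each contain some $P_J$. Its *cost* is one plus the number of these words.

A product of two filters is a filter, and costs multiply. The following rules hold for large $N$, uniformly in the masks.

*Rule A. If $I\subseteq J$, then $P_IME_J=M'E_J$ for some mask $M'$.* This holds because $I$-cells refine $J$-cells.

*Rule B. For each $\theta>0$ there is $\eta'>0$ such that $P_IME_J$ equals $N^{-\eta'}E_IC$ plus at most $N^{6\theta}$ terms of the form $M'E_{I\cup J}C'$.*

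Write $D=D_{I\cup J}$ and take $\eta$ from (E). Suppose $g\ge0$, $\|g\|_1\le1$ and $\|g\|_2^2\le h$, where $h\ge N^{2\theta}/D$. Put $f=P_Ig$ and $f'=P_Jf$, so that $\|f'\|_2^2\le\langle f,f'\rangle$.

Items where $f$ or $f'$ is at most $z=hN^{-\theta/2}$ contribute at most $2z$ to this inner product. Split the remaining values into $O(\log N)$ dyadic ranges. The $I$-cells with $f\in(t,2t]$ have volume $v\le\min\{1/z,h/t^2\}$. The $J$-cells with $f'\in(t',2t']$ have volume $v'\le\min\{1/z,h/t'^2\}$. By (E), their common items number at most
$$\min\{v,v',N^{-\eta}(v+v')\}\le\sqrt{2N^{-\eta}vv'}.$$
Each pair of ranges thus contributes $O(hN^{-\eta/2})$, and $\|f'\|_2^2\le hN^{-\eta/3}$. Iterating $s=\lceil3/\eta\rceil$ times from a unit vector $\delta_a$ gives
$$\|(P_JP_I)^s\delta_a\|_2^2\le N^{2\theta}/D.\tag{3}$$

The matrix $Q=E_I^\top ME_J$ is block diagonal over the $(I\cup J)$-cells. Take a singular value decomposition $\sum_e\sigma_eu_ev_e^\top$ block by block. Entrywise, $|Q|\le E_I^\top E_J$. So the diagonal of $E_I(QQ^\top)^{2s}E_I^\top$ is at most that of $(P_IP_J)^sP_I(P_JP_I)^s$. By (3),
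$$\sum_e\sigma_e^{4s}(E_Iu_e)(a)^2\le N^{2\theta}/D.$$

Call $e$ large if $\sigma_e>\tau:=N^{-\theta/(4s)}$. The sum of $(E_Iu_e)(a)^2$ over large $e$ is at most $N^{3\theta}/D$. Also $\|E_Iu_e\|_2\ge\sigma_e$. Therefore each block has at most $N^{3\theta}/\tau^2\le N^{7\theta/2}$ large indices, and the corresponding vectors $E_Iu_e$ have entries at most $N^{3\theta/2}/\sqrt D$ in absolute value.

Number the large indices within each block. Those with the same number contribute $N^{3\theta/2}M'E_{I\cup J}C'$ to $P_IME_J=E_IQ$. The other indices together contribute $\tau E_IC$. This proves Rule B.

*Rule C. Let $0<\theta\le\gamma/4$. Given at most $N^\theta$ masks $M_e$, there is a filter $G$ of cost at most $N^{4\theta}$, using only $P_J$, with $GM_eE_J=0$ for all $e$.*

Let $\phi(a)=(M_e(a,a))_e$. In each cell, choose items whose vectors form a maximum-volume basis of the span of that cell's vectors. By Cramer's rule, every vector in the cell has coordinates in $[-1,1]$ in this basis. Remove these items, and repeat $L=\lceil D_JN^{-2\theta}\rceil$ times in all, or until the cell is empty. Let $R$ retain the remaining items.

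At most $2D_JN^{-\theta}$ items are removed from each cell. By (R), cells with fewer than $D_JN^{-\theta/2}$ items hold $o(|S|)$ items in total. So $R$ has $o(|S|)$ zeros on its diagonal.

Express each retained vector in the last basis of its cell. Then express each vector of that basis as the average of its $L$ representations. This gives
$$\phi(a)=\sum_{i\le N^\theta}c_i(a)\sum_{b\text{ in the cell of }a}\omega_i(b)\phi(b),\qquad|c_i|\le1,\quad|\omega_i|\le1/L.$$
For each $i$, the coefficient matrix has the form $(D_J/L)MP_JM'$. Subtracting these matrices from $R$ gives $G$.

**Step 3: Induction over label sets.** List the nonempty label sets in order of size as $J_1,\dots,J_r$. Abbreviate $E_{J_i}$ and $P_{J_i}$ to $E_i$ and $P_i$. An *$h$-word* or *$h$-filter* uses only $P_1,\dots,P_h$. At stage $h$:

- an *early term* is $ME_iC$ with $i\le h$;
- a *late term* is $WE_jC$ with $j>h$ and $W$ an $h$-word.

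Left multiplication by an $h$-word preserves both kinds of term.

> **Claim.** For all $h$, $\theta>0$ and $c>0$, there is $\delta>0$ such that the following holds for large $N$. If $Y$ is a sum of at most $N^\delta$ early terms, then some $h$-filter $G$ of cost at most $N^\theta$ makes $GY$ a sum of at most $N^\theta$ late terms and a matrix of norm at most $N^{-c}$.

The case $h=0$ is trivial. Assume the claim for $h-1$, and let $\theta<1/2$. Let $\eta'$ be given by Rule B with $\theta/12$ in place of $\theta$.

One round proceeds as follows. Apply the claim for $h-1$ to the terms of $Y$ with index below $h$, and multiply all of $Y$ by the resulting filter. Apart from late terms and a negligible error, we obtain terms $WE_hC$, where $W$ is an $(h-1)$-word.

Read each $W$ from the right. Rule A absorbs the factors $P_i$ with $J_i\subseteq J_h$. At the first other factor, $J_i\cup J_h$ comes after $J_h$ in the list. Rule B then turns the term into $N^{-\eta'}$ times an early term, plus at most $N^{\theta/2}$ late terms. If every factor is absorbed, the term has the form $ME_hC$. One application of Rule C annihilates all terms of this last form.

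The exponents in the inductive call and in Rule C can be taken as small as we wish. So for each $\delta'>0$ there is $\delta\in(0,\delta']$ such that one round gives a filter $G$ of cost at most $N^{\delta'}$ with
$$GY=N^{-\eta'}Y^++(\text{at most }N^{\theta/2+\delta'}\text{ late terms})+(\text{norm at most }N^{-c-1}).$$
Here $Y^+$ is a sum of at most $N^{\delta'}$ early terms.

Run $t=\lceil(c+2)/\eta'\rceil$ rounds, each on the preceding $Y^+$. Choose their exponents backwards, starting from $\delta'=\theta/(4t)$. The product filter has cost at most $N^{\theta/4}$, and it leaves at most $tN^{3\theta/4}$ late terms. The remainder has norm at most $tN^{\theta/4-c-1}+N^{\theta-c-2}\le N^{-c}$. This proves the claim.

At stage $r$ there are no late terms. Apply the claim to the block row $Y=[E_{\{1\}}\cdots E_{\{k\}}]$, with $\theta=\gamma/2$ and $c=2$. Write $G=R+F$, choose $a$ with $R(a,a)=1$, and set $\lambda_b=-F(a,b)$.

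Part 1 follows from the row-sum bound and from (B), applied to the last factor $P_J$ of each word. For part 2, a $[-1,1]$-valued function of label $j$ equals $E_{\{j\}}u$ with $\|u\|_2\le N$. This contradicts the choice of counterexamples. □

### B. The size of stars

**Lemma 3.** *(Small stars) Fix $d$ and $\gamma\in(0,1/3)$. For large $n$, $1/n\le\rho\le n^{-\gamma}$ and $\epsilon=n^\gamma\rho$, every $(\epsilon,\rho)$-star has size at most:*

1) *$O(\rho^{-d})$;*
2) *$n^{(d+2)\gamma}\kappa/\rho$, if $\kappa\le n$;*
3) *$n^\gamma\rho^{-3/2}$, if $d=2$.*

*Proof of parts 1 and 2.* Let $m\in[1/\rho,2/\rho)$ be a power of two. Round the marginal success probabilities of each arm $a$ under $P$ down to a point $y_a\in\{0,\frac1m,\dots,\frac{m-1}m\}^d$. For each level $l$ and each rounded value, discard the first and last arm in the order of $x_{a,l}$. This removes at most $2dm$ arms.

In every level, each remaining arm $b$ lies between two discarded arms with the same rounded value. So for every remaining $a$, including $a=b$, the marginals of arm $b$ under $P_a$ are within $2\rho$ of $y_b$.

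Let $\nu$ and $\nu_a$ be admissible copulas of $P$ and $P_a$. Put $F_a(y)=(\nu_a-\nu)(\prod_l[0,y_l))$. Since copulas have uniform marginals,
$$|F_a(y_a)|\ge\epsilon/2,\qquad|F_a(y_b)|\le4d\rho\quad(b\ne a).\tag{4}$$
The points $y_a$ are therefore distinct, which proves part 1.

For part 2, put $q=\lceil n^\gamma\rceil$ and $L=\lceil1/\gamma\rceil$. Write $y^{(i)}$ for truncation to $i$ digits in base $q$. For $j\in[L]^d$, consider the box $\prod_l[y_l^{(j_l-1)},y_l^{(j_l)})$. It lies in the *parent box* determined by the first $j_l-1$ digits of each coordinate.

Give an arm the $j$th label $(y_l^{(j_l)})_l$ if this parent box has $\pi$-mass at least $\rho/\kappa$, and a blank label otherwise. Each label takes at most $M=q^d\kappa/\rho+1$ values. The $L^d$ boxes partition $\prod_l[0,y_l^{(L)})$, and a box with a blank label has mass at most $\rho$ under both copulas. Thus $F_a$ is, up to $O(\rho)$, a sum of $L^d$ functions of single labels.

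Suppose $\lceil n^\gamma M\rceil$ arms remain. Take these as items, with singleton batches. At least half are spread with $\alpha=2L^dn^{-\gamma}$. Apply Lemma 2 with $N=n^{d+4}$ and exponent $\gamma/(2d+8)$. It gives $\|\lambda\|_1\le n^{\gamma/2}$ and $|\lambda_a|\le1/2$. Reconstructing $F_a(y_a)$ then yields $|F_a(y_a)|=O(n^{\gamma/2}\rho)$, contrary to (4). □

Part 3 has no reference measure to rely on. The plan is to show that $\nu_a$ must concentrate near $y_a$, and that the other arms would detect this. One cannot rely on finding cycles of arms that isolate the mass of a region, since large planar sets may have no such cycles [15]. We use Lemma 2 in their place.

*Proof of part 3.* Suppose the bound fails along a sequence, and put $\delta=\gamma/2$. Identify arms with their grid points, now written $(x,y)$. By (4), there is a set $S$ of at least $m^{3/2+\delta}$ points with
$$|F_a(a)|\ge m^{\delta-1},\qquad|F_a(b)|=O(1/m)\quad(b\ne a).\tag{5}$$

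The symbol $\lesssim$ hides factors $m^{o(1)}$, and "almost all" means a fraction $1-o(1)$. We repeatedly use two forms of Markov's inequality.

- If a set $T$ is split into $v$ classes, almost all its elements lie in classes of size $\gtrsim|T|/v$.
- If $T'\subseteq T$ and $|T'|\gtrsim|T|$, almost all elements of $T'$ lie in classes of which $T'$ retains a fraction $\gtrsim1$.

Let $g=\lceil m^{\delta/100}\rceil$. Choose powers of two $q=\Theta(m^{\delta/400})$ and $L=\Theta(m^\theta)$, where $\theta>0$ is sufficiently small in terms of $\delta$.

**Step 1: Regular columns.** Split the $y$-axis repeatedly into $L$ equal parts, down to length $1/m$. The last split may have fewer parts. This tree has bounded depth. Let $Y_i=Y_i(a)$ be the depth-$i$ interval containing $a$.

Pigeonhole from the leaves upwards. At a polylogarithmic loss in $|S|$, we may assume that in every column each occupied depth-$(i-1)$ interval has between $r_i$ and $2r_i$ occupied children.

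Put $R_i=r_1\cdots r_i$, and let $R$ be the full product. Each occupied depth-$i$ interval of a column has $\Theta(R/R_i)$ points, and $R\gtrsim m^{1/2+\delta}$. Let $i_1$ be the first index with $R_i\ge\sqrt m$, and set $\beta_i=m^{-1/2}/R_i$. Then $1/(Lm)\le\beta_{i_1}\le1/m$.

**Step 2: Marked points.** Cut the square into dyadic vertical strips of width $w\in(m^{-1/2}/2,m^{-1/2}]$. Divide each row of each strip into groups of $g$ points. Only $O(gm^{3/2})=o(|S|)$ points are left over.

Put a $q$-ary tree, again of bounded depth, on the $x$-interval of each strip. For every group, some node has $2L+1$ children that each contain at least $L$ points of the group. Otherwise only $L^{O(1)}$ nodes would contain $L$ points. That would give $g\le qL^{O(1)}$, which is false for small $\theta$.

Call the middle one of these $2L+1$ children the *cell*, and *mark* $L$ of the group's points in it. There are $\Theta(|S|L/g)$ marked points. Almost all of them satisfy
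$$\nu(\text{strip}\times Y_i)\lesssim g^2\beta_i\quad\text{for all }i.\tag{6}$$
To see this, draw a uniform point of $S$. Outside an event of probability $O(1/(g\log m))$, Markov's inequality for likelihood ratios gives
$$\frac{\nu(\text{strip}\times Y_i)}w\le g\log m\cdot\Pr(Y_i\mid\text{strip})\le(g\log m)^2\Pr(Y_i\mid\text{column}).$$
The last probability is $O(1/R_i)$.

**Step 3: The alternatives concentrate.** Form a bipartite graph whose edges are the marked points. Each point joins its pair (cell, row) to its triple (cell, column, $Y_{i_1}$). Vertices of the first kind have degree at least $L$. There are $O(|S|R_{i_1}/R)$ vertices of the second kind. So the number of vertices is a vanishing fraction of the number of edges.

A graph on $v$ vertices with no cycle of length at most $2\log_2v+2$ has $O(v)$ edges. Hence almost every marked $a$ lies on a cycle of length $O(\log m)$ inside the rectangle $B=\text{cell}\times Y_{i_1}$.

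On $B$, the function $F_a$ is a function of $x$ plus a function of $y$, up to an error of $(\nu_a+\nu)(B)$. Take its alternating sum around the cycle. By (5) and (6),
$$\nu_a(B)\gtrsim m^{\delta-1}.\tag{7}$$
Let $\mathcal A$ be the set of marked points that satisfy (6) and (7).

**Step 4: Light ends.** Fix $a\in\mathcal A$. For $t\le L$, let $I_t$ be the interval strictly between the $t$th chosen children to the left and right of its cell. By (7), the nondecreasing sequence $\sum_{i\le i_1}\log\nu_a(I_t\times Y_i)$ has range $O(\log m)$. Choose $t<L$ at which its next increment is $O((\log m)/L)$.

Write $I=I_t$ and $\mu_i=\nu_a(I\times Y_i)$. Call the two bounding children the *ends* of $a$. Then
$$\nu_a(\text{ends}\times Y_i)\lesssim\mu_i/L\quad\text{for }i\le i_1.\tag{8}$$
Select one point of the group of $a$ in each end. Let $x^-(a)$ and $x^+(a)$ be their columns.

**Step 5: Choosing a depth.** For each sign, let $n_i^\pm(a)$ count the points of $\mathcal A$ with the same ends, the same $x^\pm$ and the same $Y_i$ as $a$. Put $\alpha_i^\pm=n_i^\pm/n_{i-1}^\pm$ and $\alpha_i=\max\{\alpha_i^+,\alpha_i^-\}$. For almost all $a$, three bounds hold.

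- There are $O(q|S|/R)$ classes at depth $0$, so $n_0^\pm\gtrsim RL/(gq)$.
- Each point of $S$ is selected by at most $L$ marked points, so $n_{i_1}^\pm=O(LR/R_{i_1})$.
- Each class at depth $i-1$ has at most $2r_i$ subclasses, so $r_i\alpha_i^\pm\gtrsim1$.

The first two bounds give $\prod_{i\le i_1}r_i\alpha_i^\pm\lesssim gq$. With the third, every subproduct of $\prod_{i\le i_1}r_i\alpha_i$ is $\lesssim g^2q^2$.

We have $\mu_0/\beta_0\le1$, whereas $\mu_{i_1}/\beta_{i_1}\gtrsim m^\delta$. Let $i_0$ be the last index below $i_1$ with $\mu_i/\beta_i\le m^{\delta/2}$. Telescoping gives
$$\prod_{i_0<i\le i_1}\frac{\mu_i}{\alpha_i\mu_{i-1}}\gtrsim\frac{m^{\delta/2}}{g^2q^2}\ge m^{\delta/4}.$$
So, for a fixed $\eta>0$, almost every $a$ has a depth $i\le i_1$ with
$$\mu_i\ge m^\eta\alpha_i\mu_{i-1},\qquad\mu_i>m^{\delta/2}\beta_i.\tag{9}$$
By pigeonholing, a fraction $\gtrsim1$ of $\mathcal A$ shares this depth $i$ and has $\alpha_i\in(\alpha/2,\alpha]$ for a common $\alpha$. Note that $1/L\lesssim\alpha\le2m^{-\eta}$.

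**Step 6: Reconstruction.** Group these points into *blocks* by their ends and $Y_{i-1}$, and into *batches* by their ends and $Y_i$. Keep one dyadic range of batch sizes and trim the batches to equal size. This retains a fraction $\gtrsim1$ of the points.

For almost every retained point, its batch holds a fraction $\lesssim\alpha$ of each of its two depth-$(i-1)$ classes. Its block therefore has $m^{\Omega(1)}$ batches. So almost all points lie outside the lowest and highest batches of their blocks. Take these points as items.

Number the points of each batch. For an item $b$, let $b^\downarrow$ and $b^\uparrow$ be the equally numbered points in the batches just below and above it. Give $b$ the four labels $x^\pm(b^\downarrow)$ and $x^\pm(b^\uparrow)$.

The maps $b\mapsto b^\downarrow$ and $b\mapsto b^\uparrow$ are injective, and their images are fractions $\gtrsim1$ of $\mathcal A$. Hence almost all items are spread within their blocks, with parameter $m^{o(1)}\alpha$. Apply Lemma 2, with $N=m^2$, in a block where at least half are spread. Its exponent is arbitrary, so we obtain an item $a$ and weights with $\|\lambda\|_1\lesssim1$ and absolute weight $\lesssim\alpha$ on each batch.

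From now on, $\mu_i$ refers to this $a$. For an item $b$ in the block, define
$$Y(b)=[y(b^\downarrow),y(b^\uparrow))\supseteq Y_i(b),\qquad\Delta(b)=(\nu_a-\nu)(I\times Y(b)).$$
Let $y_0$ be the bottom of $Y_{i-1}$. For selected points $(x^\pm,y)$ belonging to this block,
$$F_a(x^+,y)-F_a(x^-,y)=F_a(x^+,y_0)-F_a(x^-,y_0)+(\nu_a-\nu)(I\times[y_0,y)),$$
up to an error of $(\nu_a+\nu)(\text{ends}\times Y_{i-1})$. The selected points lie outside $I\times[0,1]$, so they differ from $a$. By (5), the left side is $O(1/m)$.

By (6) and (8), $\Delta(b)$ is therefore a sum of four functions of single labels, up to an error
$$\mathcal E\lesssim1/m+\mu_{i-1}/L+g^2\beta_{i-1}.$$
Each height $y$ lies in $Y(b)$ for items of at most three batches. Thus
$$\sum_b|\lambda_b|\,\nu_a(I\times Y(b))\lesssim\alpha\mu_{i-1}.$$
Also $\Delta(a)\ge\mu_i-\nu(\text{strip}\times Y_{i-1})$. Reconstructing $\Delta(a)$ now gives
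$$\mu_i\lesssim\alpha\mu_{i-1}+1/m+\mu_{i-1}/L+g^2\beta_{i-1}\lesssim\alpha\mu_{i-1}+g^2L\beta_i.$$
By (9), both terms on the right are smaller than $\mu_i$ by a fixed power of $m$. This is a contradiction. □

### C. Proof of Theorem 1

The bound $O(\sqrt{Kn})$ holds for any $K$-armed bandit [11]. For the other two bounds, run Algorithm 1 and put $\ell=\log(nK)$. By Hoeffding's inequality, all measurements are accurate to $\rho/2$, except with probability $O(1/n)$. On this event, $P$ is always plausible.

Fix a sampling round and consider $2s+1$ independent draws from the open arms. Call a draw *essential* if some admissible law differs from $P$ by more than $\epsilon$ in its $z$-value, while staying within $\rho$ of $P$ at all other draws. The essential draws are distinct arms and form a star, so there are at most $s$ of them. By symmetry, the last draw is essential with probability less than $1/2$.

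If the last draw remains open after the first $2s$ are measured accurately, then it is essential. So the number of open arms, counted as zero after an inaccurate measurement, at least halves in expectation in each round. Except with probability $O(1/n)$, every phase ends within $O(\ell)$ rounds and uses $O(s(\epsilon)\ell^2\rho^{-2})$ plays.

At the end of a phase, all active values are known to within $2\epsilon$. An optimal arm therefore survives, and every survivor has gap at most $8\epsilon$.

Suppose $s(\epsilon)\le n^{O(\gamma)}A\epsilon^{-b}$ with $A,b\ge1$. Choose $\epsilon_0=(A\ell^2/n)^{1/(b+2)}$. This is at least $n^{-1/3}$, so $\rho\ge1/n$ in every phase. Summing over phases,
$$R(n)=O\big(n^{O(\gamma)}A\ell^2\epsilon_0^{-b-1}+n\epsilon_0\big)=O\big(n^{O(\gamma)}(A\ell^2)^{\frac1{b+2}}\,n^{\frac{b+1}{b+2}}\big).$$
Lemma 3 supplies $(A,b)=(1,d)$, $(A,b)=(\kappa,1)$ and, for $d=2$, $(A,b)=(1,3/2)$. When $\kappa>n$, the bound $\kappa^{1/3}n^{2/3}$ is trivial. Taking $\gamma$ small completes the proof. ■

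**Remark 2.** Suppose the portions are nested and sent at a single quality. Margin and size then increase together, so the distinct points in (4) lie on a monotone curve. Stars have size $O(1/\rho)$, and the regret is at most $n^{2/3+o(1)}\log K$ under any dependence. With two levels, dependence raises the exponent only when the menu lets margin and size vary separately.

## VI. Conclusion

On a large menu, observing each level turns linear regret into sublinear regret that grows only logarithmically with the number of arms. For two levels we determined the minimax rate for every degree of dependence. Its exponent rises from $2/3$ to $5/7$ and stays there once $\kappa\ge n^{1/7}$. With many levels, bounded dependence still gives exponent $2/3$, while unrestricted dependence pushes the exponent towards $1$.

Several questions remain open. For $d\ge3$ and unrestricted dependence, we place the exponent only between $e_d$ and $(d+1)/(d+2)$. The factor $\kappa^{1/3}$ is shown to be tight for the worst reference measure, not for each one. The constants from Lemma 2 are not explicit, and we make no claim about running time or practical performance.
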